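# A Symmetry Proof of the Critical-Rank Theorem for Instantaneous Quantum Polynomial Circuit Born Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous Quantum Polynomial Circuit Born Machines (IQP-QCBMs) are generative models trained through the characteristic function of their output distribution. Shen, Pielawa, Dunjko and Wang showed that, at uniformly random parameters, each value of this function has mean square $2^{-r}$, and each of its nonzero partial derivatives has variance $2^{2-r}$. Here $r$ is the critical rank, the binary rank of the generators that anticommute with the observable. Existing proofs expand the characteristic function, average its square term by term, and count the surviving terms. We give a proof without these steps. The value in question is one of the $2^r$ coordinates of a unit vector, and shifting parameters by $\pi/4$ permutes these coordinates transitively, up to phases. The same shift yields the mean and the derivatives. We also shorten the proof of the anti-concentration threshold for sparse Erdős–Rényi architectures.

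## 1 Introduction

An IQP-QCBM generates bitstrings by measuring a circuit of commuting rotations [Shepherd and Bremner, 2009]. Sampling from suitable circuits of this kind is conjectured to be classically hard [Bremner et al., 2016, 2017], yet their training loss can be estimated classically [Recio-Armengol et al., 2025]. Training may still fail because of a barren plateau, in which gradients at random parameters are exponentially small [McClean et al., 2018].

The main theorem of Shen et al. [2026, Theorem 3.3] reduces the size of these gradients, frequency by frequency, to a rank over $\mathbb F_2$. Their analysis of particular architectures, for both barren plateaus and anti-concentration, rests on it.

In this work, we derive the whole theorem from the normalization of one quantum state and one symmetry of the parameter distribution. The argument applies to every generator set and never evaluates an integral. Table 1 compares it with the two existing routes.

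**Table 1:** Three routes to the critical-rank theorem. The first two are described in Section 2.

| Step | Trigonometric expansion | Phase sum | This work |
|---|---|---|---|
| Characteristic function | Sum over dependencies among generators | Sum over bitstrings | One coordinate of a unit vector |
| Second moment | Square, then integrate each term | Square, then integrate each term | All coordinates have equal mean square |
| Origin of $2^{-r}$ | Rank–nullity | Rank–nullity | There are $2^r$ coordinates |
| Derivative | Differentiate the sum and average again | Differentiate the sum and average again | Same law as twice the function |

Shen et al. [2026, Theorem 3.10] also show that Erdős–Rényi architectures become anti-concentrated at edge probability $2\ln n/n$. We reprove that result, with the same error terms, from a count of vertex sets and a binomial tail bound.

## 2 Background and related work

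**Notations.** We abbreviate $|+\rangle^{\otimes n}$ to $|+\rangle$. For $a,s\in\mathbb F_2^n$, let $X^a=\bigotimes_k X^{a_k}$ and $Z^s=\bigotimes_k Z^{s_k}$. Then $X^aZ^s=(-1)^{a\cdot s}Z^sX^a$ and $X^a|+\rangle=|+\rangle$. The vectors $Z^w|+\rangle$, $w\in\mathbb F_2^n$, form the orthonormal Pauli-$X$ basis. Angles are taken modulo $2\pi$, and $\tau_j\theta$ denotes the parameter vector $\theta$ with $\pi/4$ added to its $j$-th entry.

**Definition 2.1 (IQP-QCBM).** Generators $s^1,\dots,s^D\in\mathbb F_2^n$ and parameters $\theta\in[0,2\pi)^D$ define a circuit and an output distribution,
$$
U_\theta=\prod_{j=1}^D e^{i\theta_jZ^{s^j}},\qquad q_\theta(x)=\big|\langle+|Z^xU_\theta|+\rangle\big|^2 .
$$
The characteristic function of $q_\theta$ at frequency $a$ is the real number
$$
C_\theta(a)=\sum_x(-1)^{a\cdot x}q_\theta(x)=\langle+|U_\theta^\dagger X^aU_\theta|+\rangle .
$$

The maximum mean discrepancy loss used in training is a weighted sum of squared differences between these numbers and those of the target distribution [Recio-Armengol et al., 2025]. Its gradient is therefore built from the derivatives $\partial C_\theta(a)/\partial\theta_\ell$.

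**Definition 2.2 (Critical rank [Shen et al., 2026]).** For a frequency $a$, put
$$
S^a=\{s^j: a\cdot s^j=1\},\qquad W^a=\operatorname{span}_{\mathbb F_2}S^a,\qquad r^a=\dim W^a .
$$

Shen et al. compute the moments of $C_\theta(a)$ by writing it as a sum of products of sines and cosines, one for each subset of $S^a$ with sum zero. They show that distinct products are orthogonal, repeat the calculation for the derivative, and count the subsets by rank–nullity.

The closest later proofs are those of Lerch et al. [2026, Proposition 1], for graph architectures, and Sequeira [2026, Lemma 10], for general generators. Both work with sums over bitstrings. In its shortest form, this route starts from
$$
C_\theta(a)=2^{-n}\sum_{z\in\mathbb F_2^n}\exp\Big(2i\sum_{j:\,a\cdot s^j=1}(-1)^{s^j\cdot z}\,\theta_j\Big).
$$
One multiplies the sum by its conjugate and integrates each term. The pair $(z,z')$ survives exactly when $z+z'$ is orthogonal to $W^a$, and these pairs are then counted. Related tools include a diagrammatic calculus for IQP gradient variances [Koch, 2022] and reductions of second moments to averages over Clifford circuits [Heyraud et al., 2023; Letcher et al., 2023].

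Our proof combines three known ideas.

- An IQP correlator is an amplitude of the anticommuting subcircuit at doubled angles. For equal angles, see Shepherd [2010, Theorems 1 and 2], following Shepherd and Bremner [2009]. Shen et al. also start from this identity.
- Symmetry shows that an output probability of a random IQP circuit has mean $2^{-n}$, when the ensemble can absorb output bit flips [Bremner et al., 2016; 2017, Lemma 6].
- Derivatives of Pauli rotations can be written as parameter shifts [Mitarai et al., 2018; Schuld et al., 2019].

Our contribution is to apply the second idea to the subcircuit in the first. The second moment of a correlator then becomes the first moment of a probability, which symmetry determines.

## 3 Main results

Section 3.1 states the critical-rank theorem and a pointwise identity that comes from the same argument. Section 3.2 treats anti-concentration. Complete proofs are in Appendix A.

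### 3.1 Critical rank and the variance of partial derivatives

Call a probability measure on $[0,2\pi)^D$ *shift-invariant* if each of $\tau_1,\dots,\tau_D$ preserves it. The uniform measure is shift-invariant, and in that case the following statement is Theorem 3.3 of Shen et al.

**Theorem 3.1 (Critical-rank theorem).** *Fix any generators and any $a\in\mathbb F_2^n$, and draw $\theta$ from a shift-invariant measure.*

1. *The second moment is $\mathbb E[C_\theta(a)^2]=2^{-r^a}$.*
2. *If $S^a=\emptyset$, then $C_\theta(a)\equiv1$. Otherwise $\mathbb E[C_\theta(a)]=0$ and $\operatorname{Var}[C_\theta(a)]=2^{-r^a}$.*
3. *If $s^\ell\notin S^a$, then $\partial C_\theta(a)/\partial\theta_\ell\equiv0$. Otherwise $\operatorname{Var}[\partial C_\theta(a)/\partial\theta_\ell]=2^{2-r^a}$.*

For one qubit and one gate, $C_\theta(1)=\cos2\theta$. The proof is then the familiar observation that $\cos^2$ and $\sin^2$ are translates of each other and add up to one, so each has mean $1/2$. The general form of $\cos^2+\sin^2=1$ is as follows.

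**Proposition 3.2 (Pointwise identity).** *Let $I\subseteq\{1,\dots,D\}$ index a basis of $W^a$ chosen from $S^a$, and write $\tau_R=\prod_{j\in R}\tau_j$. For every $\theta$,*
$$
\sum_{R\subseteq I}C_{\tau_R\theta}(a)^2=1. \tag{1}
$$
*Moreover, the conclusions of Theorem 3.1 hold when the $r^a$ angles indexed by $I$ are independent and uniform, and all other angles are fixed arbitrarily.*

**Example 3.3 (Four-cycle).** Take the four gates generated by $Z_1Z_2$, $Z_2Z_3$, $Z_3Z_4$ and $Z_4Z_1$, and let $a=1010$. All four generators lie in $S^a$, and $r^a=3$. Here
$$
C_\theta(a)=\prod_{j=1}^4\cos2\theta_j+\prod_{j=1}^4\sin2\theta_j .
$$
Averaging the square over the first three angles gives $(\cos^22\theta_4+\sin^22\theta_4)/8=2^{-3}$ for every $\theta_4$.

**Example 3.4 (Graph architectures).** For a graph $G$ on $\{1,\dots,n\}$, take as generators the unit vectors $e_v$ for all vertices and $e_u+e_v$ for all edges. Let $A$ be the support of $a$, and let $N[A]$ consist of $A$ and its neighbors. The set $S^a$ consists of the $e_v$ with $v\in A$ and the $e_u+e_v$ for edges with exactly one endpoint in $A$. Its span has basis $\{e_v:v\in N[A]\}$, so $r^a=|N[A]|$.

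### 3.2 Anti-concentration of sparse architectures

Parseval's identity on $\mathbb F_2^n$ and Theorem 3.1 give the expected collision probability, as in Shen et al. [2026, Proposition 3.9]:
$$
\mathbb E_\theta\sum_xq_\theta(x)^2=2^{-n}\sum_a\mathbb E_\theta\big[C_\theta(a)^2\big]=2^{-n}\mathcal Z,\qquad \mathcal Z:=\sum_a2^{-r^a}.
$$
A family of architectures is $L^2$ *anti-concentrated* when $\mathcal Z$ stays bounded. We write $\mathcal Z(G)$ for the architecture of Example 3.4.

**Theorem 3.5 (Threshold; Shen et al. [2026, Theorem 3.10]).** *Fix $c>0$. Draw $G$ from $G(n,p)$ with $p=c\ln n/n$, and put $T_n=n2^{-n}(2-p)^{n-1}$. For each fixed integer $K\ge0$,*
$$
2\sum_{k=0}^K\frac{\big(T_n(1-o(1))\big)^k}{k!}-O(n^{2K}2^{-n})\ \le\ \mathbb E_G[\mathcal Z(G)]\ \le\ 2e^{T_n(1+o(1))}+e^{-\Omega(n/\ln^3n)} .
$$
*The pair $(T_n,\mathbb E_G[\mathcal Z(G)])$ tends to $(\infty,\infty)$ if $c<2$, to $(\tfrac12,2\sqrt e)$ if $c=2$, and to $(0,2)$ if $c>2$.*

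The proof reads $2^n\mathcal Z(G)$ as the number of ordered pairs of disjoint vertex sets with no edge between them. In expectation, this count is the symmetric double sum used by Shen et al. Park and Kastoryano [2022] treated a sum of this type earlier, and also bounded the pairs of two small sets by their total number.

Shen et al. organize the sum by its smaller index and estimate the terms separately in three ranges. We instead fix a large set and sum over all of its partners at once. The exponential in the upper bound then comes directly from $1+x\le e^x$.

## 4 Conclusions and Limitations

The critical-rank theorem says that a random unit vector in dimension $2^{r^a}$ spreads its weight evenly, on average, over its coordinates. This view removes the moment calculations from the proof. It also shows that randomizing only $r^a$ suitably chosen angles produces the same variances.

The argument needs shift invariance. It does not cover Gaussian or data-dependent initializations [De Luca et al., 2026; Lerch et al., 2026], or the auxiliary formula for general symmetric angle distributions in the appendix of Shen et al. In those settings the rank alone does not determine the variance. We do not revisit the conditional sampling-hardness result of Shen et al., which they deduce from Bremner et al. [2017] by a separate conditioning argument.

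## References

M. J. Bremner, A. Montanaro, and D. J. Shepherd. Average-case complexity versus approximate simulation of commuting quantum computations. *Physical Review Letters* 117:080501, 2016.

M. J. Bremner, A. Montanaro, and D. J. Shepherd. Achieving quantum supremacy with sparse and noisy commuting quantum computations. *Quantum* 1:8, 2017.

G. De Luca, V. Sharma, and A. Shrivastava. Trainability of IQP quantum circuit Born machines under Gaussian initialization. arXiv:2606.10179, 2026.

V. Heyraud, Z. Li, K. Donatella, A. Le Boité, and C. Ciuti. Efficient estimation of trainability for variational quantum circuits. arXiv:2302.04649, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

M. Koch. Quantum machine learning using the ZXW-calculus. arXiv:2210.11523, 2022.

S. Lerch, J. Bowles, R. Puig, E. Armengol, Z. Holmes, and S. Thanasilp. IQP Born machines under data-dependent and agnostic initialization strategies. arXiv:2603.14576, 2026.

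A. Letcher, S. Woerner, and C. Zoufal. Tight and efficient gradient bounds for parameterized quantum circuits. arXiv:2309.12681, 2023.

J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven. Barren plateaus in quantum neural network training landscapes. *Nature Communications* 9:4812, 2018.

K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii. Quantum circuit learning. *Physical Review A* 98:032309, 2018.

C.-Y. Park and M. J. Kastoryano. Complexity phase transitions in instantaneous quantum polynomial-time circuits. arXiv:2204.08898, 2022.

E. Recio-Armengol, S. Ahmed, and J. Bowles. Train on classical, deploy on quantum: scaling generative quantum machine learning to a thousand qubits. arXiv:2503.02934, 2025.

M. Schuld, V. Bergholm, C. Gogolin, J. Izaac, and N. Killoran. Evaluating analytic gradients on quantum hardware. *Physical Review A* 99:032331, 2019.

A. Sequeira. Trainability-simulability tradeoff in parameterized IQP-based reinforcement learning policies. arXiv:2611.10793, 2026.

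K. Shen, S. Pielawa, V. Dunjko, and H. Wang. Characterizing the trainability of instantaneous quantum polynomial circuit Born machines. arXiv:2602.11042, 2026.

D. Shepherd. Binary matroids and quantum probability distributions. arXiv:1005.1744, 2010.

D. Shepherd and M. J. Bremner. Temporally unstructured quantum computation. *Proceedings of the Royal Society A* 465:1413–1439, 2009.

## A Proof of Theorems

### A.1 Proof of Theorem 3.1

*Proof.* In $\langle+|U_\theta^\dagger X^aU_\theta|+\rangle$, move $X^a$ to the left and absorb it into $\langle+|$. Gates whose generators commute with $X^a$ cancel, and the others double their angles:
$$
C_\theta(a)=\langle+|V_\theta|+\rangle,\qquad V_\theta:=\prod_{j:\,a\cdot s^j=1}e^{2i\theta_jZ^{s^j}} .
$$
This settles the cases $S^a=\emptyset$ and $s^\ell\notin S^a$. For $s^j\in S^a$, the identity $e^{i\pi Z^{s^j}/2}=iZ^{s^j}$ gives
$$
V_{\tau_j\theta}=iZ^{s^j}V_\theta=\frac12\,\frac{\partial V_\theta}{\partial\theta_j}. \tag{2}
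$$

The $2^{r^a}$ orthonormal vectors $Z^w|+\rangle$, $w\in W^a$, are permuted by each $Z^{s^j}$ appearing in $V_\theta$. Their span contains $|+\rangle$, and hence also the unit vector $V_\theta|+\rangle$. The numbers
$$
m(w):=\mathbb E\,\big|\langle+|Z^wV_\theta|+\rangle\big|^2,\qquad w\in W^a,
$$
therefore sum to $1$. Since $\tau_j\theta$ has the same law as $\theta$, equation (2) gives $m(w)=m(w+s^j)$ for every $s^j\in S^a$. These generators span $W^a$, so $m$ is constant, and
$$
\mathbb E[C_\theta(a)^2]=m(0)=2^{-r^a}.
$$

Finally, let $s^\ell\in S^a$. By (2),
$$
C_{\tau_\ell^2\theta}(a)=-C_\theta(a),\qquad \frac{\partial C_\theta(a)}{\partial\theta_\ell}=2\,C_{\tau_\ell\theta}(a). \tag{3}
$$
The first identity shows that $C_\theta(a)$ has mean $0$, and thus variance $2^{-r^a}$. The second shows that the derivative has the same law as $2C_\theta(a)$, and thus variance $2^{2-r^a}$. $\square$

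### A.2 Proof of Proposition 3.2

*Proof.* For $R\subseteq I$, put $w_R=\sum_{j\in R}s^j$. By (2),
$$
|C_{\tau_R\theta}(a)|=\big|\langle+|Z^{w_R}V_\theta|+\rangle\big| .
$$
As $R$ varies, $w_R$ runs through $W^a$ exactly once. The left side of (1) is therefore the squared norm of $V_\theta|+\rangle$, which is $1$.

Now let the angles in $I$ be independent and uniform, with the others fixed. All $2^{r^a}$ terms of (1) have the same expectation, so $\mathbb E[C_\theta(a)^2]=2^{-r^a}$. If $S^a\ne\emptyset$, the first identity in (3), applied to an index in $I$, gives mean zero. Both facts hold for every choice of the fixed angles, so they also hold for $C_{\tau_\ell\theta}(a)$, for any $\ell$. For $s^\ell\in S^a$, the second identity in (3) then gives variance $2^{2-r^a}$. The cases $S^a=\emptyset$ and $s^\ell\notin S^a$ do not depend on the measure. $\square$

### A.3 Proof of Theorem 3.5

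We use Hoeffding's inequality [Hoeffding, 1963]: if $J$ is binomial with parameters $(n,\tfrac12)$ and $h\ge0$, then $\Pr[J\le n/2-h]\le e^{-2h^2/n}$. Throughout, $n$ is large, and $x_n\sim y_n$ means $x_n/y_n\to1$.

*Proof.* Put $\lambda=1-p$. Since $np^2\to0$,
$$
T_n=\frac n2\Big(1-\frac p2\Big)^{n-1}\sim\frac n2e^{-np/2}=\frac12n^{1-c/2}. \tag{4}
$$
Call an ordered pair $(A,B)$ of vertex sets *separated* if the sets are disjoint and no edge joins them. This condition is symmetric in $A$ and $B$. A given $A$ has $2^{n-|N[A]|}$ partners $B$, so Example 3.4 gives
$$
\mathcal Z(G)=2^{-n}\,\#\{\text{separated pairs}\}.
$$
If $|A|=j$, the expected number of partners is $\sum_k\binom{n-j}k\lambda^{jk}=g(j)$, where
$$
g(x):=(1+\lambda^x)^{n-x}\le\exp\big((n-x)\lambda^x\big).
$$
The function $g$ is decreasing on the real interval $[0,n]$.

**Upper bound.** Pairs in which both sets have fewer than $n/20$ elements contribute at most
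$$
2^n\Pr[J<n/20]^2\le2^ne^{-0.81n}\le e^{-n/10}
$$
to $\mathcal Z(G)$. Every other pair has $|A|\ge n/20$, possibly after exchanging $A$ and $B$. Set $h=n/\ln^{3/2}n$. Splitting according to whether $J\ge n/2-h$, we obtain
$$
\begin{aligned}
\mathbb E_G[\mathcal Z(G)]&\le2\,\mathbb E\big[g(J)\,\mathbf 1\{J\ge n/20\}\big]+e^{-n/10}\\
&\le2g(n/2-h)+2g(n/20)\,e^{-2n/\ln^3n}+e^{-n/10}.
\end{aligned}
$$
The quantities $h/n$, $hp$ and $np^2$ all tend to zero, so
$$
\ln g(n/2-h)\le(n/2+h)\lambda^{n/2-h}\sim\frac n2e^{-np/2}\sim T_n .
$$
Also $\ln g(n/20)\le ne^{-np/20}=n^{1-c/20}=o(n/\ln^3n)$. This proves the upper bound.

**Lower bound.** Pairs with $|A|=k$ contribute $t_k=2^{-n}\binom nkg(k)$ in expectation. We have $t_0=1$, and for fixed $k\ge1$,
$$
t_k=\binom nk2^{-k}\Big(1-\frac{kp}2+O(p^2)\Big)^{n-k}\sim\frac1{k!}\Big(\frac n2e^{-np/2}\Big)^k\sim\frac{T_n^k}{k!}.
$$
Count the separated pairs with $|A|\le K$ and those with $|B|\le K$. At most $(n+1)^{2K}$ pairs are counted twice, so
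$$
\mathbb E_G[\mathcal Z(G)]\ge2\sum_{k=0}^Kt_k-(n+1)^{2K}2^{-n}.
$$
This proves the lower bound.

**Limits.** Equation (4) gives the three limits of $T_n$. For $c<2$, the lower bound with $K=1$ diverges. For $c>2$, both bounds tend to $2$. For $c=2$, the upper bound tends to $2\sqrt e$, and so does the lower bound on letting first $n\to\infty$ and then $K\to\infty$. $\square$
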